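# Weighted angle Radon transform: Efficient and adaptive estimation for every design

Claude

*Autonomous unpublished manuscript*

We study estimation of a function on the unit ball of $\mathbb R^d$, $d\ge2$, from its Radon transform in white noise, when the directions are weighted by a function $\lambda$. Hohmann and Holzmann found the exact asymptotic minimax risk in the plane for certain special weights. We show that Pinsker's bound is exact for every nonzero integrable weight, and that one estimator attains it without knowledge of the smoothness. The rate of the uniform design persists if and only if $1/\lambda$ is integrable. For weights vanishing to any real order along a submanifold of any codimension, we obtain the rate and the constant in closed form. For limited angle designs we determine the second order term of the minimax risk in every dimension, and show that in the plane it cannot be attained adaptively.

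*Keywords:* adaptive estimation, limited angle problem, Pinsker constant, Radon transform, second order minimaxity

*MSC Classification:* 62G05, 62G20, 44A12

## 1. Introduction

How well a function can be recovered from noisy hyperplane integrals depends on how the directions of the hyperplanes are sampled. Hohmann and Holzmann (2015), henceforth HH, showed that in the plane a weight on the angle can change the minimax rate from polynomial to logarithmic. Their exact results use asymptotics of individual Toeplitz eigenvalues, which are available for few weights. We work with traces instead, and obtain exact results for arbitrary weights and dimensions.

Let $d\ge2$ and $q=d-1$. Let $B$ and $\mathbb S$ be the unit ball and the unit sphere of $\mathbb R^d$. The space of directions is $\mathbb P=\mathbb S/\{\pm1\}$, with Riemannian volume $du$. We identify even functions on $\mathbb S$ with functions on $\mathbb P$, so that $\int du$ is an integral over a hemisphere. The Radon transform $\mathrm Rf(u,s)$ is the integral of $f$ over $\{x\in B:x\cdot u=s\}$. We regard it as an operator
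$$\mathrm R:L_2(\mu_2)\to L_2(\mu_1),\qquad d\mu_2=w_2(x)\,dx,\quad d\mu_1=\lambda(u)w_1(s)\,du\,ds.\tag{1}$$
Throughout, $\lambda\ge0$ is integrable on $\mathbb P$ and $\int\lambda>0$. For $\gamma>0$, the function $1/w_2$ is the probability density on $B$ proportional to $(1-|x|^2)^{\gamma-1}$. Its one-dimensional marginal is $1/w_1$, which is proportional to $(1-s^2)^{\nu-1/2}$ with $\nu=\gamma-1+d/2$.

For $d=2$ this is the setting of HH, where $\gamma=1$ is the fan beam and $\gamma=1/2$ the parallel beam design. In any dimension, $\gamma=1$ gives a multiple of the ordinary squared $L_2$ loss.

### Statistical model and earlier results

We observe
$$Y(h)=\langle \mathrm Rf,h\rangle_{\mu_1}+\varepsilon W(h),\qquad h\in L_2(\mu_1),\tag{2}$$
where $W$ is an isonormal Gaussian process and $\lambda$ is known. The loss is $\|\hat f-f\|_{\mu_2}^2$.

For $d=2$, HH obtain the leading term of the minimax risk for the indicator of an interval (their Corollary 3.2) and for constant $\lambda$. For $\gamma=1$ they obtain it under eigenvalue assumptions, which they verify for certain trigonometric polynomials with one quadratic zero (Theorem 3.6 and Proposition 3.5). For other zeros their upper and lower rates differ (Proposition 3.4). They leave open the second order term for the limited angle problem, as well as the case $d\ge3$.

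In general sequence models, Cavalier and Tsybakov (2002) prove sharp adaptation for polynomially growing variances. Golubev (2010) gives oracle inequalities which allow severe ill-posedness. Golubev and Khasminskii (1999) obtain a second order term for an explicit exponential spectrum.

Degenerate angular designs also arise in random coefficient regression. There, Holzmann and Meister (2020) find pointwise rates for one regressor with polynomial tails, and Gaillac and Gautier (2022) find rates for regressors with limited variation. Cholaquidis (2026) finds logarithmic Wasserstein rates in every dimension for designs with a gap. These three papers concern other sampling models, and they give rates rather than constants.

### Main results and structure of the paper

Theorem 3.1 shows that Pinsker's bound is exact, and is attained adaptively, with no further assumption on $\lambda$. Theorem 3.2 gives the second order term for limited angle designs in every dimension. Theorem 3.3 evaluates the minimax risk whenever $1/\lambda$ is integrable, and for zeros of any order. In particular, it closes the gap in Proposition 3.4 of HH on the ellipsoid $\Theta_1$ for both beam geometries.

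Section 2 reduces (2) to a sequence model, Section 3 states the theorems, and Section 4 discusses their scope. Appendix A contains their proofs. Appendix B derives the singular value decomposition (SVD).

## 2. Gaussian white noise sequence models

### 2.1. The singular values

Let $H_m$ be the space of real homogeneous polynomials of degree $m$, restricted to $\mathbb S$. On $H_m$ we use the inner products $\langle p,r\rangle=\int pr\,du$ and $\langle p,r\rangle_\lambda=\int pr\lambda\,du$. The space $H_m$ is the sum of the spaces $\mathcal Y_l$ of spherical harmonics of degrees $l=m-2j$, $0\le j\le m/2$. In particular, $H_m\subset H_{m+2}$.

Define the operator $\mathrm A_m$ on $H_m$ by $\langle \mathrm A_mp,r\rangle=\langle p,r\rangle_\lambda$. It is positive definite, since a nonzero $p\in H_m$ vanishes only on a null set. Let $\mathrm C_m$ act on $\mathcal Y_l$ as multiplication by
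$$c_{m,l}=|\mathbb P|\,\frac{m!}{(2\nu)_m}\,\frac{(\nu)_{m-j}\,(\gamma)_j}{(d/2)_{m-j}\,j!},\qquad l=m-2j,\tag{3}$$
where $(x)_j$ is the rising factorial. Finally, let $\mathcal V_m$ be the space of orthogonal polynomials of degree $m$ on $B$ for the density $1/w_2$.

**Proposition 2.1.** *The operator $\mathrm R$ is bounded and injective. The space $L_2(\mu_2)$ is the orthogonal sum of the blocks $w_2^{-1}\mathcal V_m$, and their images under $\mathrm R$ are mutually orthogonal. The squared singular values on the $m$-th block are the eigenvalues of $\mathrm C_m\mathrm A_m$.*

For $d=2$ this is Theorem B.3 of HH, and for constant $\lambda$ it goes back to Davison (1981). Injectivity also follows from known Cramér–Wold theorems, see Cuesta-Albertos, Fraiman and Ransford (2007).

We list the singular values as $(\sigma_i)$ and write $m(i)$ for the block containing $i$. Let $\mathcal P_m$ be an orthonormal basis of $H_m$ for $\langle\cdot,\cdot\rangle_\lambda$, and put $K_m(u,v)=\sum_{p\in\mathcal P_m}p(u)p(v)$. We shall work with
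$$\begin{aligned}t_m&=\sum_{m(i)=m}\sigma_i^{-2}=\operatorname{tr}(\mathrm C_m^{-1}\mathrm A_m^{-1})=\sum_{p\in\mathcal P_m}\langle \mathrm C_m^{-1}p,p\rangle,\\ v_m&=\max_{m(i)=m}\sigma_i^{-2}=\max_{0\ne p\in H_m}\frac{\langle \mathrm C_m^{-1}p,p\rangle}{\|p\|_\lambda^2}.\end{aligned}\tag{4}$$
Stirling's formula applied to (3) gives, uniformly in $l=m-2j$,
$$c_{m,l}^{-1}\asymp(m+1)^{q+\gamma-1}(j+1)^{1-\gamma}.\tag{5}$$
For $\gamma\le1$ it also gives, with the convention $0^0=1$,
$$\max_l\big|m^{-q}c_{m,l}^{-1}-c_\gamma(1-l^2/m^2)^{1-\gamma}\big|\to0,\qquad c_\gamma=\frac{\Gamma(\gamma)}{(4\pi)^{q/2}\Gamma(\gamma+q/2)}.\tag{6}$$

### 2.2. The sequence model and Pinsker's bound

By Proposition 2.1, model (2) is equivalent to
$$Y_i=\theta_i+\varepsilon_iZ_i,\qquad\varepsilon_i=\varepsilon/\sigma_i,$$
where the $Z_i$ are independent standard normal and the $\theta_i$ are the coefficients of $f$ in the singular basis. For $\kappa,L>0$ let
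$$\Theta=\Theta(\kappa,L)=\Big\{\theta:\sum_i a_i^{2\kappa}\theta_i^2\le L\Big\}.$$
We call $\Theta$ *admissible* if the $a_i$ are integers with $a_i\ge m(i)+1$, and equality holds at a smallest singular value of each block.

Both ellipsoids of HH are admissible. The first, $\Theta_1$, has $a_i=m(i)+1$ and describes a function class which does not depend on $\lambda$. The second, $\Theta_2$, is defined for $d=2$. It has $a_i=(m-l+1)(l+1)$ at the $(l+1)$-th largest singular value of block $m$.

Put $R_\varepsilon(\hat\theta,\theta)=\mathrm E_\theta\|\hat\theta-\theta\|^2$. Let $r_\varepsilon(\Theta)$ be the minimax risk, and let $r^L_\varepsilon(\Theta)$ be the minimax risk among estimators $(h_iY_i)$ with deterministic $h_i$. Define the real number $N=N_\varepsilon$ by
$$\sum_i\varepsilon_i^2a_i^\kappa(N^\kappa-a_i^\kappa)_+=L.\tag{7}$$
Then $N\to\infty$ as $\varepsilon\to0$. By Pinsker (1980), the weights $h_i=(1-(a_i/N)^\kappa)_+$ are linear minimax, and
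$$r_\varepsilon^L(\Theta)=\sum_i\varepsilon_i^2h_i=LN^{-2\kappa}+\sum_i\varepsilon_i^2h_i^2.\tag{8}$$
On $\Theta_1$, equations (7) and (8) involve the design only through the traces $t_m$.

## 3. Minimax and adaptive estimation for the Radon transform

### 3.1. Arbitrary weight functions

Our estimator is a penalized blockwise Stein rule of the kind used by Cavalier and Tsybakov (2002). We calibrate the blocks and penalties by the largest resolution which the design permits. Let $M$ be the largest integer with $\sum_{a_i\le M}\varepsilon_i^2\le1$, and let $\ell=\log M$. Since $M\to\infty$, we may assume that $\ell\ge2$. The *groups* are the nonempty sets
$$I=\{i:\ a_i\le M,\ (1+1/\ell)^r\le a_i<(1+1/\ell)^{r+1}\},\qquad r=0,1,\dots$$
Put $\hat\theta_i=0$ if $a_i>M$. For $i\in I$ put
$$\hat\theta_i=\Big(1-\frac{P_I}{\sum_{j\in I}Y_j^2}\Big)_+Y_i,\qquad P_I=\Big(1+\frac1\ell\Big)\sum_{j\in I}\varepsilon_j^2+3\ell^3\max_{j\in I}\varepsilon_j^2.\tag{9}$$
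This estimator depends neither on $\kappa$ nor on $L$.

**Theorem 3.1.** *Let $\gamma>0$ if $d=2$, and let $0<\gamma\le1$ if $d\ge3$. For every weight $\lambda$, all $\kappa,L>0$ and every admissible $\Theta=\Theta(\kappa,L)$, the estimator (9) satisfies*
$$\sup_{\theta\in\Theta}R_\varepsilon(\hat\theta,\theta)\sim r_\varepsilon(\Theta)\sim r_\varepsilon^L(\Theta)\qquad\text{as }\varepsilon\to0.$$

**Remark.** The weight may be unbounded, have zeros of infinite order, or be carried by a nowhere dense set of positive measure. No growth condition on the variances is needed. In particular, the theorem applies when the efficiency condition in Theorem 2.1b of HH fails.

### 3.2. Limited angle Radon transform

Fix $1\le k\le q$ and $0<\eta<\pi/2$. Write $u=(u',u'')\in\mathbb R^k\times\mathbb R^{d-k}$, and let
$$\Omega=\{u:|u''|\le\sin\eta\}$$
be the set of directions within angle $\eta$ of a $k$-dimensional subspace. For $d=2$ this is the limited angle design. For $d=3$, the normals are confined to a cone if $k=1$, and a cone of normals is missing if $k=2$. Put
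$$\xi=2\log\cot(\eta/2),\qquad\Lambda=\log\varepsilon^{-2}.$$

**Theorem 3.2.** *Let $\gamma>0$, and suppose that $c\mathbf 1_\Omega\le\lambda\le C\mathbf 1_\Omega$ for some $c,C>0$. Let $\Theta=\Theta_1(\kappa,L)$ or, if $k=q$, any admissible ellipsoid.*

*a. As $\varepsilon\to0$,*
$$r_\varepsilon(\Theta)=L\Big(\frac\xi\Lambda\Big)^{2\kappa}\Big(1+2\kappa\Big(2\kappa+\frac{3q}2-k-1\Big)\frac{\log\Lambda}\Lambda+O\Big(\frac1\Lambda\Big)\Big),$$
*and the maximal risk of the Pinsker estimator has the same expansion.*

*b. Let $k=q$. Suppose that an estimator $\tilde\theta$ satisfies*
$$\sup_{\theta\in\Theta} R_\varepsilon(\tilde\theta,\theta)\le r_\varepsilon(\Theta)\big(1+o(\Lambda^{-1}\log\Lambda)\big).$$
*Then $R_\varepsilon(\tilde\theta,0)\gtrsim\Lambda^{-2\kappa-1-\delta}$ for every $\delta>0$. Hence $\tilde\theta$ is not rate optimal on any $\Theta(\kappa',L')$ with $\kappa'>\kappa+1/2$.*

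**Remark.** For $d=2$ the leading term is that of Corollary 3.2 of HH. The coefficient of $\Lambda^{-1}\log\Lambda$ is then $\kappa(4\kappa-1)$, for every $\gamma$ and on both $\Theta_1$ and $\Theta_2$. This answers the question raised in the remark following that corollary. Part b shows that the first order adaptivity found there does not extend to second order.

### 3.3. Exact rates and efficiency constants for weights with zeros

For $\beta,D>0$ define
$$\Pi_\varepsilon(\beta,D)=\frac{\big(L(2\kappa+\beta+1)\big)^{\frac{\beta+1}{2\kappa+\beta+1}}}{\beta+1}\Big(\frac{\kappa D\varepsilon^2}{\kappa+\beta+1}\Big)^{\frac{2\kappa}{2\kappa+\beta+1}}.$$

**Assumption Z.** The set $\Sigma\subset\mathbb P$ is a nonempty compact smooth submanifold without boundary, of codimension $k\in\{1,\dots,q\}$. The weight $\lambda$ is bounded away from zero outside each neighbourhood of $\Sigma$. There are $\rho>0$ and a continuous $b:\Sigma\to(0,\infty)$ such that
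$$\lambda(u)=(b(y)+o(1))\operatorname{dist}(u,\Sigma)^\rho$$
uniformly as $\operatorname{dist}(u,\Sigma)\to0$, where $y$ is the point of $\Sigma$ nearest to $u$.

If $k=q$, then $\Sigma$ is finite and integrals over $\Sigma$ are sums. We need the constant
$$D_0=\frac{\Gamma(\gamma)\Gamma(2-\gamma)}{(4\pi)^q\,\Gamma(\gamma+\frac q2)\Gamma(2-\gamma+\frac q2)}$$
and, for $\rho>k$, the constant
$$D_1=\frac{2^{1-\rho}(4\pi)^{k/2-q}\,\Gamma(\frac k2)\Gamma(\gamma)}{(\rho-k)\Gamma(\frac\rho2)^2\,\Gamma(\gamma+\frac q2)}\cdot\frac{\Gamma(2-\gamma+\rho-k)\,\Gamma(2-\gamma+\frac\rho2)}{\Gamma(2-\gamma+\rho-\frac k2)\,\Gamma(2-\gamma+\frac{\rho+q-k}2)}.$$

**Theorem 3.3.** *Let $0<\gamma\le1$, and write $r_\varepsilon=r_\varepsilon(\Theta_1(\kappa,L))$.*

*a. If $1/\lambda$ is integrable, in particular under Assumption Z with $\rho<k$, then*
$$r_\varepsilon\sim\Pi_\varepsilon\Big(2q,\ D_0\int\lambda^{-1}du\Big)\asymp\varepsilon^{\frac{4\kappa}{2\kappa+2d-1}}.$$
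*If $1/\lambda$ is not integrable, then $\varepsilon^{-4\kappa/(2\kappa+2d-1)}r_\varepsilon\to\infty$.*

*b. Under Assumption Z with $\rho=k$,*
$$r_\varepsilon\sim\Pi_\varepsilon\Big(2q,\ \frac{2\pi^{k/2}D_0}{\Gamma(k/2)}\,\frac{\log\varepsilon^{-2}}{2\kappa+2d-1}\int_\Sigma b^{-1}\Big).$$

*c. Under Assumption Z with $\rho>k$,*
$$r_\varepsilon\sim\Pi_\varepsilon\Big(2q+\rho-k,\ D_1\int_\Sigma b^{-1}\Big)\asymp\varepsilon^{\frac{4\kappa}{2\kappa+2d-1+\rho-k}}.$$

By Theorem 3.1, the estimator (9) attains all these constants.

**Remark.** 1. Let $d=2$ and $\gamma=1$. For a zero of order $\rho$, Proposition 3.4 of HH places the rate between $\varepsilon^{4\kappa/(2\kappa+\rho+2)}$ and $\varepsilon^{4\kappa/(2\kappa+\rho+3)}$. The first is the true rate when $\rho>1$, and neither is when $\rho\le1$.

2. By part a and the Cauchy–Schwarz inequality, the uniform design is the unique asymptotically optimal design of given mass $\int\lambda$.

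**Example 3.4.** Let $d=2$ and $\lambda(\varphi)=\cos^2\varphi$. Then $r_\varepsilon\sim\Pi_\varepsilon(3,D_1)$. For the fan beam $D_1=2/(3\pi)$, in agreement with Theorem 3.6 of HH. For the parallel beam, which that theorem does not cover, $D_1=3\pi/32$.

**Example 3.5.** Let $X\in\mathbb R^q$ have a multivariate Student distribution with $\alpha$ degrees of freedom. Let $\lambda$ be the density of the direction of $(1,X)$, as in random coefficient regression. Then $\lambda(u)\asymp|u_1|^{\alpha-1}$, and for $\alpha>1$ Assumption Z holds with $k=1$ and $\rho=\alpha-1$. In model (2), the rate of the uniform design therefore persists exactly when $\alpha<2$.

## 4. Concluding remarks

- Theorem 3.1 covers zeros of infinite order and singular zero sets, but we have not evaluated (8) in closed form for them.
- The constants in Theorem 3.3 are for $\Theta_1$ and $\gamma\le1$. On $\Theta_2$ we prove efficiency and adaptivity, but no corresponding closed formula.
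- All results concern the white noise model with known $\lambda$. We do not claim that the constants carry over to regression or density estimation.

## A. Proofs

Implied constants may depend on the fixed parameters, including $\lambda$, an auxiliary number $\delta$ and orders of differentiation. They never depend on $m$, $\varepsilon$ or the polynomial under consideration.

### A.1. Proofs for Section 3.1

We use two known facts. The first is Lemma A.1 of HH. If $\theta_i=\pm\tau$ with equal probabilities and $z=\tau^2/\varepsilon_i^2$, then the Bayes risk for $\theta_i$ is
$$\tau^2\big(1-\mathrm E\tanh^2(\tau Y_i/\varepsilon_i^2)\big)\ge\tau^2(1-z-z^2)_+\ge\tau^2(1-2z).\tag{10}$$
The second follows from Lemma 1 of Laurent and Massart (2000). Let $Q=\sum\alpha_iZ_i^2$ be a finite sum with $0\le\alpha_i\le\alpha$ and $S=\sum\alpha_i>0$. Then for $x>0$,
$$\mathrm P\big(Q>S+2\sqrt{S\alpha x}+2\alpha x\big)\le e^{-x},\qquad\mathrm P\big(Q<S-2\sqrt{S\alpha x}\big)\le e^{-x}.\tag{11}$$

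The next lemma takes the place of growth conditions on the variances.

**Lemma A.1.** *Under the assumptions of Theorem 3.1, $v_m\lesssim v_{m'}$ uniformly over $m'\ge m$ with $m'-m$ even.*

*Proof.* If $\gamma\le1$, then $c_{m,l}^{-1}\lesssim c_{m',l}^{-1}$ by (5). The claim follows from (4) and $H_m\subset H_{m'}$.

Now let $d=2$ and $\gamma>1$. The maximum in (4) is unchanged if complex polynomials are allowed. Take a real maximizer $p$. Its components $e^{\mathrm il\varphi}$ with $l\ge0$ carry at least half of $\langle \mathrm C_m^{-1}p,p\rangle$. Multiplication by $e^{\mathrm i(m'-m)\varphi}$ maps $p$ into the complexification of $H_{m'}$ and preserves $\|p\|_\lambda$. It also preserves the index $j=(m-l)/2$ of each of these components. So (5) again gives the claim. □

**Lemma A.2.** *Under the same assumptions, fix $\delta\in(0,1)$ and put $N'=(1-\delta)N$. For small $\varepsilon$,*
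$$\max_{a_i\le N'}\varepsilon_i^2\lesssim N^{-2\kappa-1},\qquad M\ge\lfloor N'\rfloor,\qquad\ell\asymp\log N.$$

*Proof.* Let $a_i\le N'$. There are $\gtrsim N$ integers $m'$ of the same parity as $m(i)$ with $N'\le m'+1\le(1-\delta/2)N$. By admissibility and Lemma A.1, each of these blocks contributes $\gtrsim\varepsilon_i^2N^{2\kappa}$ to (7). This proves the first bound.

Comparison with projection estimators shows that $r_\varepsilon^L\to0$. By (8),
$$\big(1-(1-\delta)^\kappa\big)\sum_{a_i\le N'}\varepsilon_i^2\le r_\varepsilon^L,$$
which gives the second bound.

Finally, suppose that $M\ge2N$, and let $a_i<N$. Apply Lemma A.1 to the blocks of the same parity as $m(i)$ with $N\le m'+1\le M$. The definition of $M$ then gives $\varepsilon_i^2\lesssim1/M$. There are $O(N^d)$ such indices $i$, so (7) yields $M\lesssim N^{2\kappa+d}$. Together with the second bound, this proves the third. □

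*Proof of Theorem 3.1. Lower bound.* Put
$$z_i=\big((N/a_i)^\kappa-1\big)_+,\qquad\tau_i^2=\varepsilon_i^2z_i.\tag{12}$$
Then $h_i=z_i/(1+z_i)$ and $\sum a_i^{2\kappa}\tau_i^2=L$.

We combine Pinsker's Gaussian prior with a two-point prior, as used for severely ill-posed problems by Golubev and Khasminskii (1999) and HH. Fix a small $\delta>0$. Let the $\theta_i$ be independent and symmetric, with variances $(1-\delta)\tau_i^2$. Take $\theta_i$ Gaussian if $a_i\le N'$, and take $|\theta_i|$ constant otherwise.

A Gaussian coordinate has Bayes risk at least $(1-\delta)\varepsilon_i^2h_i$. For the other coordinates, $z_i\le z_\delta:=(1-\delta)^{-\kappa}-1$. By (10), the total Bayes risk is therefore at least $(1-\delta)(1-2z_\delta)r_\varepsilon^L$.

Under the prior, $Q=\sum a_i^{2\kappa}\theta_i^2$ has mean $(1-\delta)L$ and second moment at most $3L^2$. Only its Gaussian part is random. By Lemma A.2, the coefficients of that part are at most $N^{2\kappa}\varepsilon_i^2\lesssim1/N$. Thus (11) gives $\mathrm P(Q>L)\le e^{-cN}$ for some $c>0$.

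Since $\Theta$ is closed and convex, it suffices to consider estimators with values in $\Theta$. Their loss on $\{Q>L\}$ is at most $4Q$. Hence
$$r_\varepsilon(\Theta)\ge(1-\delta)(1-2z_\delta)r_\varepsilon^L-O(e^{-cN/2}).$$
The remainder is negligible because $r_\varepsilon^L\ge LN^{-2\kappa}$. Now let $\delta\to0$.

*Upper bound.* Fix $\theta\in\Theta$ and a group $I$. Write
$$E=\|\theta_I\|^2,\quad T=\|Y_I\|^2,\quad S=\sum_{i\in I}\varepsilon_i^2,\quad D=3\ell^3\max_{i\in I}\varepsilon_i^2,\quad P=P_I,$$
and put $h=(1-P/T)_+$. Expanding the square gives the identity
$$\|hY_I-\theta_I\|^2=(1-h)E-h\big(P-\|Y_I-\theta_I\|^2\big).\tag{13}$$

Apply (11) with $x=\ell^2$, and apply the Gaussian tail bound to $\langle\theta_I,Y_I-\theta_I\rangle$. Using $2\sqrt{ab}\le a/\ell+\ell b$, we find that with probability at least $1-3e^{-\ell^2}$,
$$\|Y_I-\theta_I\|^2\le P,\qquad T\ge(1-1/\ell)(E+S)-D.$$
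Moreover, $1-h\le(P+D)/(T+D)$. On this event, (13) therefore gives
$$\|hY_I-\theta_I\|^2\le\min\Big\{E,\ \frac{\ell+1}{\ell-1}\,\frac{ES}{E+S}+4D\Big\}.\tag{14}$$
Off this event the loss is at most $E+\|Y_I-\theta_I\|^2$, by convexity. The sums of $E$ and of $S$ over all groups are at most $L$ and $1$. By Cauchy–Schwarz, the exceptional events contribute $O(e^{-\ell^2/2})$ to the total risk.

Fix $\delta$. Put $\bar a_I=\max_{i\in I}a_i$ and $g_I=(1-(\bar a_I/N')^\kappa)_+$. For $i\in I$ we have
$$g_I\le h_i,\qquad1-g_I\le\big((1+1/\ell)a_i/N'\big)^\kappa.$$
If $g_I=0$, use the first bound in (14). Otherwise use the second, together with
$$\frac{ES}{E+S}\le g_I^2S+(1-g_I)^2E.$$
In the latter case $D\lesssim\ell^3N^{-2\kappa-1}$ by Lemma A.2. There are $O(\ell^2)$ groups, and every index outside the groups has $a_i>N'$. Summation gives, uniformly on $\Theta$,
$$R_\varepsilon(\hat\theta,\theta)\le(1+o(1))\Big(\sum_i\varepsilon_i^2h_i^2+L(N')^{-2\kappa}\Big)+O\big(\ell^5N^{-2\kappa-1}+e^{-\ell^2/2}\big).$$
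Since $\ell\asymp\log N$, the remainder is $o(N^{-2\kappa})$. By (8), the right side is at most $((1-\delta)^{-2\kappa}+o(1))r^L_\varepsilon$. Let $\delta\to0$. □

### A.2. Proofs for Section 3.2

For $d=2$ and $\gamma=1$, the order of $v_m$ in the next proposition is known from Slepian (1978). We write $\Delta_{\mathbb S}$ for the spherical Laplacian, which has the eigenvalue $-l(l+q-1)$ on $\mathcal Y_l$.

**Proposition A.3.** *Under the assumptions of Theorem 3.2, $t_m\asymp m^\beta e^{\xi m}$ with $\beta=3q/2-k$. If $k=q$, then also $v_m\asymp t_m$.*

*Proof.* By (4) we may take $\lambda=\mathbf 1_\Omega$. Put $n=d-k$ and $s_0=\sin\eta$. Let $V\ge0$ be the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity, given by
$$\cosh V(z)=\tfrac12\big(|z-1|+|z+1|\big).$$
Then $V(1/s_0)=\xi/2$. Throughout, $p\in H_m$ and $\|p\|_\lambda=1$.

*Step 1: directions near $\{u'=0\}$.* On the sphere, $p$ agrees with a polynomial
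$$\tilde p(u)=\sum_YY(u')Q_Y(u''),\qquad\deg Q_Y\le m.$$
Here $Y$ runs through a basis of homogeneous harmonic polynomials on $\mathbb R^k$, orthonormal for the uniform distribution on the unit sphere. For $k=1$ these are $1$ and $u'$. Integration over $u'/|u'|$ gives
$$1\asymp\sum_Y\int_{|x|\le s_0}(1-|x|^2)^{\deg Y}Q_Y^2\,dx\ge\sum_Y(\cos\eta)^{2\deg Y}\int_{|x|\le s_0}Q_Y^2\,dx.$$
The addition theorem and polarization give $\sum_{\deg Y=a}|Y(\zeta')|^2\le(C|\zeta'|)^{2a}$ for $\zeta'\in\mathbb C^k$.

Let $F_j(x)=\sum_Q|Q(x)|^2$, where $Q$ runs through an orthonormal basis of the orthogonal polynomials of degree $j$ for Lebesgue measure on $\{|x|\le s_0\}\subset\mathbb R^n$. Fix a sufficiently small $\delta>0$. By Cauchy–Schwarz,
$$|\tilde p(\zeta)|^2\lesssim\sum_{j\le m}F_j(\zeta''),\qquad\zeta\in\mathbb C^d,\ |\zeta'|\le2\delta.\tag{15}$$
Taking the supremum over $p$ bounds $K_m(u,u)$ from above. Conversely, the orthogonal polynomials $Q(u'')$ of degree $m$ have the parity of $m$, so they belong to $H_m$. Therefore $K_m(u,u)\gtrsim F_m(u'')$.

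By (27) in Appendix B,
$$F_j(x)\asymp(j+1)^{n-1}\int_{|y|=1}|U_j(x\cdot y/s_0)|^2\,dy,\qquad x\in\mathbb C^n,\tag{16}$$
where the $U_j$ are the orthonormal polynomials for the weight $(1-t^2)^{(n-1)/2}$. For $n=1$ this is immediate.

By Theorem 8.21.7 of Szegö (1967), $|U_j(z)|\asymp e^{jV(z)}$ uniformly on compact subsets of $\mathbb C\setminus[-1,1]$. Inside a level ellipse of $V$, the maximum principle bounds $U_j$ by its maximum on that ellipse. Laplace's method applied to (16) now gives
$$F_j(u'')\asymp(j+1)^{(n-1)/2}e^{2jV(|u''|/s_0)},\qquad u\in\mathbb S,\ |u'|\le\delta.$$
Thus $K_m(u,u)\asymp F_m(u'')$ in this region. Since $\xi/2-V(|u''|/s_0)\asymp|u'|^2$ there, we obtain
$$\int_{|u'|\le\delta}K_m(u,u)\,du\asymp m^{(n-1-k)/2}e^{\xi m}=m^{\beta-q}e^{\xi m}.\tag{17}$$

*Step 2: the other directions.* On a spherical cap $\mathcal C$ of radius $h<\pi/2$, central projection writes $p$ as $(1+|x|^2)^{-m/2}Q(x)$, with $|x|\le\tan h$ and $\deg Q\le m$. The Markov and Nikolskii inequalities on a Euclidean ball bound each derivative of $Q$ uniformly by a power of $m$ times its $L_2$ norm. Hence, for fixed $h$ and $r$,
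$$\sup_{\mathcal C}|\Delta_{\mathbb S}^rp|\lesssim m^{C}(\cos h)^{-m}\|p\|_{L_2(\mathcal C)}.\tag{18}$$
The set $\Omega$ is a union of caps of any given radius $h\le\eta$. It follows that $\sup_\Omega|p|\le e^{o(m)}$, uniformly in $p$.

Every point of $\mathbb S$ lies on a great circle $u(\varphi)=(y'\cos\varphi,y''\sin\varphi)$ with unit vectors $y',y''$. The function $p(u(\varphi))^2+p(u(-\varphi))^2$ is a polynomial of degree at most $2m$ in $\sin\varphi$. Chebyshev's bound on the growth of polynomials outside $[-s_0,s_0]$ gives
$$|p(u)|\le\sqrt2\,e^{mV(|u''|/s_0)}\sup_\Omega|p|.$$
Apply (18) once more with small $h$. For each $r\ge0$ and some $c>0$, this gives
$$|\Delta_{\mathbb S}^rp(u)|^2\lesssim e^{(\xi-c)m},\qquad|u'|\ge\delta.\tag{19}$$
In particular, (17) also holds for the integral over all of $\mathbb P$.

*Step 3: high harmonics are negligible.* Let $|u'|\le\delta$. Consider the points $\zeta=\sqrt{1-x\cdot x}\,u+x$, where $x$ is a complex tangent vector at $u$ with $|x|\le m^{-1/2}$. They satisfy $\zeta\cdot\zeta=1$, and therefore
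$$|\operatorname{Im}\zeta|\lesssim m^{-1/2},\qquad|\operatorname{Re}\zeta|^2=1+|\operatorname{Im}\zeta|^2=1+O(1/m).$$
For a fixed imaginary part, $\cosh V(z)$ is nondecreasing in $|\operatorname{Re}z|$. Its formula thus gives $V(\zeta''\cdot y/s_0)\le\xi/2+O(1/m)$ for all real unit vectors $y$. By (15) and (16), $|\tilde p(\zeta)|^2\lesssim m^ne^{\xi m}$.

Cauchy's estimates in $x$, together with (19), now yield $\|\Delta_{\mathbb S}^rp\|^2\lesssim m^{2r+n}e^{\xi m}$. The component of $p$ in $\bigoplus_{l>m/2}\mathcal Y_l$ consequently has squared norm $O(m^{n-2r}e^{\xi m})$ for every $r$.

By (5), $c_{m,l}^{-1}\asymp m^q$ for $l\le m/2$, and all $c_{m,l}^{-1}$ are polynomially bounded. So $\langle \mathrm C_m^{-1}p,p\rangle$ lies between two positive constant multiples of $m^q\|p\|^2$, up to an error $O(m^{-A}e^{\xi m})$ for any $A$. Summing over the $O(m^q)$ elements of $\mathcal P_m$ gives
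$$t_m\asymp m^q\int K_m(u,u)\,du\asymp m^\beta e^{\xi m}.$$

If $k=q$, then $n=1$. Take $p$ proportional to $U_m(u''/s_0)$. By Step 1, $\|p\|^2\gtrsim m^{\beta-q}e^{\xi m}$, and hence $v_m\gtrsim t_m$. □

*Proof of Theorem 3.2.* a. We have
$$\sum_{a_i=m+1}\sigma_i^{-2}\asymp m^\beta e^{\xi m}.$$
For $\Theta_1$ this sum is $t_m$. For an admissible ellipsoid it lies between $v_m$ and $\sum_{j\le m}t_j$, which suffices when $k=q$.

Recall $z_i$ and $\tau_i$ from (12). For $N/2\le a_i<N$,
$$N^\kappa-a_i^\kappa\asymp N^{\kappa-1}(N-a_i),\qquad z_i\asymp(N-a_i)/N.$$
Terms with $a_i<N/2$ are exponentially negligible in (7) and in $\sum\varepsilon_i^2z_i^2$. Summing the remaining terms gives
$$\varepsilon^2N^{\beta+2\kappa-1}e^{\xi N}\asymp1,\qquad\sum_i\varepsilon_i^2z_i^2\lesssim\varepsilon^2N^{\beta-2}e^{\xi N}\asymp N^{-2\kappa-1}.\tag{20}$$

The prior with independent coordinates $\theta_i=\pm\tau_i$ is carried by $\Theta$, and $\sum\tau_i^2\ge LN^{-2\kappa}$. By (10), (8) and $h_i\le z_i$,
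$$LN^{-2\kappa}-2\sum_i\varepsilon_i^2z_i^2\le r_\varepsilon\le r_\varepsilon^L\le LN^{-2\kappa}+\sum_i\varepsilon_i^2z_i^2.$$
Both risks therefore equal $LN^{-2\kappa}(1+O(1/N))$. By (20),
$$\xi N=\Lambda-(\beta+2\kappa-1)\log\Lambda+O(1),$$
and the expansion follows.

b. We may assume that $\delta<1$. Let $m=\lfloor N-(\delta/\xi)\log N\rfloor$. Let $i$ index a smallest singular value of block $m$ with $a_i=m+1$. Put $\tau^2=L(m+1)^{-2\kappa}$. By Proposition A.3 and (20),
$$z:=\tau^2/\varepsilon_i^2\asymp N^{\delta-1}.$$

Let $\mathrm E_\pm$ refer to the two points of $\Theta$ whose only nonzero coordinate is $\theta_i=\pm\tau$. The average risk at these points is at least $\tau^2-\tau(\mathrm E_+\tilde\theta_i-\mathrm E_-\tilde\theta_i)$. By the hypothesis and the proof of part a, it is at most $\tau^2(1-cN^{-1}\log N)$ for some $c>0$.

Under $\theta=0$, the difference of the two likelihood ratios has second moment $4\sinh z$. Cauchy–Schwarz gives
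$$c^2\tau^2N^{-2}\log^2N\le(\mathrm E_+\tilde\theta_i-\mathrm E_-\tilde\theta_i)^2\le4\sinh(z)\,R_\varepsilon(\tilde\theta,0).$$
Thus $R_\varepsilon(\tilde\theta,0)\gtrsim N^{-2\kappa-1-\delta}$, and $N\asymp\Lambda$. □

### A.3. Proofs for Section 3.3

Throughout this section, $0<\gamma\le1$. We begin with a variational bound of Szegö type.

**Lemma A.4.** *Let $g_m$ be even polynomials of degree $o(m)$ with $\int(2g_m-\lambda g_m^2)\ge0$. Then*
$$(D_0+o(1))\int(2g_m-\lambda g_m^2)\,du\le m^{-2q}t_m\le(D_0+o(1))\int\lambda^{-1}du,$$
*where the terms $o(1)$ do not depend on $\lambda$.*

*Proof.* For $Y\in\mathcal Y_l\subset H_m$,
$$\langle \mathrm A_m^{-1}Y,Y\rangle=\sup_{p\in H_m}\int(2pY-\lambda p^2)\le\int Y^2/\lambda.$$
If $l\le m-\deg g_m$, the choice $p=g_mY$ gives the lower bound $\int(2g_m-\lambda g_m^2)Y^2$.

Over an orthonormal basis of $\mathcal Y_l$, the sum $\sum Y^2$ equals the constant $\dim\mathcal Y_l/|\mathbb P|$. Multiply the bounds by $c_{m,l}^{-1}$ and sum. Since $\dim\mathcal Y_l\sim2l^{q-1}/\Gamma(q)$ and $l$ has the parity of $m$, (6) gives
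$$\frac{m^{-2q}}{|\mathbb P|}\sum_lc_{m,l}^{-1}\dim\mathcal Y_l\to\frac{c_\gamma}{|\mathbb P|\Gamma(q)}\int_0^1x^{q-1}(1-x^2)^{1-\gamma}dx=D_0.$$
Omitting the top $o(m)$ degrees does not change this limit. □

**Lemma A.5.** *Under Assumption Z, put $\varrho_m(u)=\operatorname{dist}(u,\Sigma)+1/m$. For $p\in H_m$ and each $r\ge0$,*
$$\|p\|^2\lesssim m^\rho\|p\|_\lambda^2,\qquad|\nabla^rp(u)|^2\lesssim m^{q+2r}\varrho_m(u)^{-\rho}\|p\|_\lambda^2,$$
*where $\nabla$ denotes differentiation on the sphere.*

*Proof.* By Section 2.6 of Dai and Xu (2013), there are kernels $L_m(u\cdot v)$ which reproduce all polynomials of degree at most $m$ on $\mathbb S$ and satisfy
$$|L_m^{(r)}(\cos t)|\le C_{r,A}\,m^{q+2r}(1+mt)^{-A},\qquad0\le t\le\pi,$$
for all $r$ and $A$. Since $|\nabla_u(u\cdot v)|\le\operatorname{dist}(u,v)$, the chain rule and Cauchy–Schwarz give
$$|\nabla^rp(u)|^2\lesssim m^{q+2r}\int_{\mathbb S}(1+m\operatorname{dist}(u,v))^{-A}p(v)^2\,dv.\tag{21}$$
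Fix $A>q+\rho$. Integrating the case $r=0$ over the tube $T=\{\operatorname{dist}(u,\Sigma)\le\delta/m\}$ gives $\int_Tp^2\le C\delta^k\|p\|^2$, with $C$ independent of $\delta\le1$. Choose $\delta$ with $C\delta^k\le1/2$. As $\lambda\gtrsim m^{-\rho}$ outside $T$, the first claim follows.

Consequently $\int\varrho_m^\rho p^2\lesssim\|p\|_\lambda^2$. The second claim now follows from (21) and the inequality $\varrho_m(u)\le\varrho_m(v)(1+m\operatorname{dist}(u,v))$. □

For $\rho>k$, the trace is determined at distance of order $1/m$ from $\Sigma$. We identify the limit of $K_m$ on that scale by a compactness argument in the spirit of Lubinsky (2008). For power type zeros in one variable, see Danka and Totik (2018). Green kernels are known to arise as limits of inverse Toeplitz matrices, see Böttcher and Widom (2006) and Rambour and Seghier (2009).

Write $x=(x',x'')\in\mathbb R^{q-k}\times\mathbb R^k$. Let $\mathcal W$ be the space of real $F\in L_2(\mathbb R^q)$ whose Fourier transform is supported in the closed unit ball and for which
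$$\|F\|_{\mathcal W}^2=\int|x''|^\rho F(x)^2\,dx<\infty.$$
Almost every slice $f=F(x',\cdot)$ has its spectrum in the unit ball, so that $\|f\|_\infty\lesssim\|f\|_2$. A small fixed ball around $x''=0$ therefore carries at most half of $\|f\|_2^2$. It follows that $\|F\|_2\lesssim\|F\|_{\mathcal W}$. Thus $\mathcal W$ is a Hilbert space with a smooth reproducing kernel $K$.

**Lemma A.6.** *Under Assumption Z, let $y\in\mathbb S$ represent a point of $\Sigma$. Use orthonormal coordinates in the tangent space at $y$, with $x'$ tangent and $x''$ normal to $\Sigma$. For each $z\in\mathbb R^q$,*
$$m^{-q-\rho}K_m\big(\exp_y(x/m),\exp_y(z/m)\big)\to K(x,z)/b(y)$$
*locally uniformly in $x$, together with all derivatives in $x$.*

*Proof.* For $p\in H_m$ and $|x|<\pi m/2$, put $p^*(x)=m^{-(q+\rho)/2}p(\exp_y(x/m))$. This range of $x$ parametrizes a hemisphere. Hence
$$\langle p,r\rangle_\lambda=\int p^*r^*\lambda_m\,dx,$$
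where $\lambda_m(x)$ is $m^\rho\lambda(\exp_y(x/m))$ times the Jacobian of $\exp_y$ at $x/m$. By Assumption Z, $\lambda_m\to b(y)|x''|^\rho$ pointwise. Moreover, for some $c>0$,
$$\lambda_m(x)\lesssim|x|^\rho\quad\text{for }|x|\le cm,\qquad\int\lambda_m\lesssim m^{q+\rho}.\tag{22}$$

Let $p_m=m^{-(q+\rho)/2}K_m(\cdot,\exp_y(z/m))$, so that $p_m^*$ is the function in the statement. By Lemma A.5, $\|p_m\|_\lambda\lesssim1$. The same lemma shows that the $p_m^*$ are uniformly bounded, and that their derivatives of each order are locally uniformly bounded. So every subsequence has a further subsequence which converges locally, with all derivatives, to some $F$.

By Fatou's lemma, $\int|x''|^\rho F^2<\infty$ and
$$\|\Delta^rF\|_2^2\le\liminf m^{-\rho-4r}\|\Delta_{\mathbb S}^rp_m\|^2\le\limsup m^{-\rho}\|p_m\|^2\le C,$$
with $C$ independent of $r$. The spectrum of $F$ thus lies in the closed unit ball, and $F\in\mathcal W$.

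To identify $F$, let $G(x)=\int\psi(\omega)e^{\mathrm i\omega\cdot x}d\omega$ be real, where $\psi$ is smooth with compact support in the open unit ball. Such functions are dense in $\mathcal W$. Indeed, $G_0\in\mathcal W$ is approximated by $G_0(\vartheta x)\phi(\delta x)$ as first $\delta\to0$ and then $\vartheta\uparrow1$, where $\phi$ is real, $\phi(0)=1$ and $\hat\phi\in C_c^\infty$.

Regard $\omega$ as a tangent vector at $y$, and define
$$r_m(u)=m^{(q+\rho)/2}\int\psi(\omega)(u\cdot y+\mathrm i\,u\cdot\omega)^m\,d\omega.$$
Then $r_m\in H_m$ and $r_m^*\to G$ pointwise. We have $|u\cdot y+\mathrm i\,u\cdot\omega|\le1$ for $u\in\mathbb S$. Integrating by parts $A$ times in $\omega$, in the direction of $x$, gives $|r_m^*(x)|\lesssim(m\sin(|x|/m))^{-A}$. Hence $|r_m^*(x)|\lesssim(1+|x|)^{-A}$ for every $A$.

By (22) we may pass to the limit in the reproducing identity $\langle p_m,r_m\rangle_\lambda=r_m^*(z)$. This gives $b(y)\langle F,G\rangle_{\mathcal W}=G(z)$. By density, $F=K(\cdot,z)/b(y)$. □

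**Lemma A.7.** *Let $\rho>k$. For a polynomial $\Phi$, put $K^\Phi(z)=[\Phi(-\Delta_x)K(x,z)]_{x=z}$. Then*
$$\int_{\mathbb R^k}K^\Phi(0,z'')\,dz''=\mathcal I(\Phi):=\frac{g_0}{(2\pi)^{q-k}}\int_{|\omega|<1}\Phi(|\omega|^2)\frac{(1-|\omega|^2)^{\rho-k}}{(1-|\omega'|^2)^{(\rho-k)/2}}\,d\omega,$$
*where $\omega=(\omega',\omega'')\in\mathbb R^{q-k}\times\mathbb R^k$ and*
$$g_0=\frac{2^{1-\rho}\,\Gamma(k/2)}{(\rho-k)\pi^{k/2}\Gamma(\rho/2)^2}.$$

*Proof.* Let $(f_j)$ be an orthonormal basis of the analogue of $\mathcal W$ on $\mathbb R^k$, with weight $|x''|^\rho$. Consider the functions $\phi\in H^{\rho/2}(\mathbb R^k)$ which vanish outside the unit ball, normed by $\|(-\Delta)^{\rho/4}\phi\|_2$. The unitary Fourier transforms $\hat f_j$ form an orthonormal basis of this space.

Since $\rho>k$, the space has a continuous reproducing kernel. This kernel is the Dirichlet Green function of $(-\Delta)^{\rho/2}$ on the ball. By Boggio's formula, which holds for all positive orders (Dipierro and Grunau, 2017; Abatangelo, Jarohs and Saldaña, 2018), it equals
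$$\frac{\Gamma(k/2)\,|x-y|^{\rho-k}}{2^\rho\pi^{k/2}\Gamma(\rho/2)^2}\int_0^{(1-|x|^2)(1-|y|^2)/|x-y|^2}\frac{t^{\rho/2-1}}{(1+t)^{k/2}}\,dt$$
for $x\ne y$ in the ball. Letting $y\to x$ gives $\sum_j|\hat f_j(\omega'')|^2=g_0(1-|\omega''|^2)_+^{\rho-k}$.

The functions $f_{j,r}(x'')=r^{(k+\rho)/2}f_j(rx'')$ form an orthonormal basis of the corresponding space with spectrum in the ball of radius $r$. They satisfy
$$\sum_j|\hat f_{j,r}(\omega'')|^2=g_0\,r^{k-\rho}(r^2-|\omega''|^2)_+^{\rho-k}.\tag{23}$$
Fourier transformation in $x'$ decomposes $\mathcal W$ into these spaces, with $r=(1-|\omega'|^2)^{1/2}$. Therefore
$$K(x,z)=(2\pi)^{k-q}\int_{|\omega'|<1}e^{\mathrm i\omega'\cdot(x'-z')}\sum_jf_{j,r}(x'')f_{j,r}(z'')\,d\omega'.$$
If $k=q$, the integral is absent and $r=1$.

Point evaluations of each derivative are bounded on these spaces, uniformly in $r\le1$. So we may apply $\Phi(-\Delta_x)$ termwise. Put $x=z$, integrate over $z''$, and use Plancherel's identity and (23). Fubini's theorem applies by Cauchy–Schwarz, because $\int\sum_j\|f_{j,r}\|_2^2\,d\omega'$ is finite by (23). □

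*Proof of Theorem 3.3.* Suppose that $t_m\sim Dm^\beta$. Replacing the sums in (7) and (8) by integrals gives
$$\frac{\kappa D\varepsilon^2N^{2\kappa+\beta+1}}{(\kappa+\beta+1)(2\kappa+\beta+1)}\to L,\qquad r_\varepsilon^L\sim\frac{2\kappa+\beta+1}{\beta+1}LN^{-2\kappa}\sim\Pi_\varepsilon(\beta,D).\tag{24}$$
If $t_m\sim Dm^\beta\log m$, the same holds with $D$ replaced by $D\log N$, and $\log N\sim(2\kappa+\beta+1)^{-1}\log\varepsilon^{-2}$. By Theorem 3.1, it remains to find the asymptotics of $t_m$.

a. For $T>0$, the function $G=\min(1/\lambda,T)$ satisfies $2G-\lambda G^2\ge G$. Even polynomials are dense in $L_2(\mathbb P,(1+\lambda)du)$. Apply Lemma A.4 with a fixed polynomial close to $G$, and then let $T\to\infty$. This proves that
$$m^{-2q}t_m\to D_0\int\lambda^{-1}du\in(0,\infty].$$
If the limit is finite, use (24). If it is infinite, (7) gives $N=o(\varepsilon^{-2/(2\kappa+2q+1)})$, and the claim follows from $r_\varepsilon^L\ge LN^{-2\kappa}$.

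b. Put $B_\Sigma=2\pi^{k/2}\Gamma(k/2)^{-1}\int_\Sigma b^{-1}$. We show that $t_m\sim D_0B_\Sigma m^{2q}\log m$. Fix $\delta\in(0,1)$.

For the upper bound, let $\tilde\lambda=\lambda+\delta m^{-k}$. By Lemma A.5, $\|p\|_{\tilde\lambda}^2\le(1+C\delta)\|p\|_\lambda^2$ on $H_m$, with $C$ independent of $\delta$. So $t_m$ is at most $1+C\delta$ times the trace belonging to $\tilde\lambda$. Integration in normal coordinates gives $\int\tilde\lambda^{-1}\sim B_\Sigma\log m$. Apply the upper bound of Lemma A.4 to $\tilde\lambda$, and let $\delta\to0$.

For the lower bound, choose a smooth positive $\tilde b$ on $\mathbb P$ with $b<\tilde b\le(1+\delta)b$ on $\Sigma$. Put $h=m^{\delta-1}$ and
$$G=\chi\,\tilde b^{-1}\big(\operatorname{dist}(\cdot,\Sigma)^2+h^2\big)^{-k/2}.$$
Here $0\le\chi\le1$ is a fixed smooth cutoff which equals one near $\Sigma$. Its support is so small that $G$ is smooth and $\lambda G\le1$. Then $\|G\|_{C^r}\lesssim h^{-k-r}$.

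By Jackson's theorem (Dai and Xu, 2013, Chapter 4), the uniform distance from $G$ to the polynomials of degree $n$ is $O(n^{-r}\|G\|_{C^r})$. Take $n\asymp m^{1-\delta/2}$ and $r$ large, and pass to even parts. This gives even polynomials $g_m$ of degree $o(m)$ with $\|g_m-G\|_\infty\to0$. Since $\lambda G\le1$ and $\lambda$ is integrable,
$$\int(2g_m-\lambda g_m^2)\ge\int G-o(1)\ge\Big(\frac{1-\delta}{1+\delta}-o(1)\Big)B_\Sigma\log m.$$
Apply the lower bound of Lemma A.4, and let $\delta\to0$.

c. For a polynomial $\Phi$, let
$$T_m(\Phi)=\sum_{p\in\mathcal P_m}\langle\Phi(-m^{-2}\Delta_{\mathbb S})p,p\rangle=\int\big[\Phi(-m^{-2}\Delta_{\mathbb S})K_m(\cdot,u)\big](u)\,du.$$
By Lemma A.5 and Cauchy–Schwarz, the integrand is $O(m^q\varrho_m(u)^{-\rho})$. The complement of a fixed tubular neighbourhood of $\Sigma$ thus contributes $O(m^q)$.

Inside the neighbourhood, substitute $u=\exp_y(z''/m)$ with $y\in\Sigma$ and $z''$ normal to $\Sigma$. The volume element is $m^{-k}dz''dy$ times a bounded factor which tends to one. After division by $m^{q+\rho}$, the integrand is dominated by a multiple of $(1+|z''|)^{-\rho}$. This is integrable because $\rho>k$. Lemmas A.6 and A.7 and dominated convergence give
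$$m^{k-q-\rho}\,T_m(\Phi)\to\mathcal I(\Phi)\int_\Sigma b^{-1}.\tag{25}$$

For large $m$, the spectrum of $-m^{-2}\Delta_{\mathbb S}$ on $H_m$ lies in $[0,2]$. Both $T_m$ and $\mathcal I$ are then positive functionals on $C[0,2]$. By Weierstrass' theorem and the case $\Phi=1$, (25) extends to all continuous $\Phi$.

Take $\Phi(x)=(1-x)_+^{1-\gamma}$ if $\gamma<1$, and $\Phi=1$ if $\gamma=1$. By (4) and (6),
$$t_m=c_\gamma m^qT_m(\Phi)+o\big(m^qT_m(1)\big)\sim c_\gamma\,\mathcal I(\Phi)\,m^{2q+\rho-k}\int_\Sigma b^{-1}.$$
To evaluate $\mathcal I(\Phi)$, integrate first over $\omega''$ and then over $\omega'$, using
$$\int_{\mathbb R^n}(1-|\omega|^2)_+^a\,d\omega=\frac{\pi^{n/2}\Gamma(a+1)}{\Gamma(a+1+n/2)}.$$
The exponents are $a=1-\gamma+\rho-k$ in the first step and $a=1-\gamma+\rho/2$ in the second. The result is $c_\gamma\mathcal I(\Phi)=D_1$, and (24) completes the proof. □

## B. The singular value decomposition

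*Proof of Proposition 2.1.* Let $X$ have density $1/w_2$, and write $f=g/w_2$. Then $\|f\|_{\mu_2}^2=\mathrm Eg(X)^2$ and
$$\mathrm Rf(u,s)=w_1(s)^{-1}\,\mathrm E[g(X)\mid X\cdot u=s].$$
Jensen's inequality gives $\|\mathrm R\|^2\le\int\lambda$. Polynomials are dense, so the blocks $w_2^{-1}\mathcal V_m$ span $L_2(\mu_2)$.

Given $X\cdot u=s$, we have $X=su+\sqrt{1-s^2}\,X'$, where $X'\in u^\perp$ has a symmetric law which does not depend on $s$. For a polynomial $g$, the conditional expectation is therefore a polynomial in $s$ of degree at most $\deg g$.

Let $U_m$ be the orthonormal polynomial of degree $m$ for $1/w_1$. It is a multiple of the Gegenbauer polynomial $C_m^\nu$. The preceding observation shows that $x\mapsto U_m(x\cdot u)$ belongs to $\mathcal V_m$. It also shows that for $g\in\mathcal V_m$,
$$\mathrm E[g(X)\mid X\cdot u=s]=(\mathrm J_mg)(u)\,U_m(s),\qquad(\mathrm J_mg)(u):=\mathrm E[g(X)U_m(X\cdot u)].\tag{26}$$
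Hence different blocks have orthogonal images, and $\|\mathrm R(g/w_2)\|_{\mu_1}=\|\mathrm J_mg\|_\lambda$.

The function $\mathrm J_mg$ is a fixed nonzero multiple of $u\mapsto\mathrm E[g(X)(X\cdot u)^m]$, so it lies in $H_m$. If it vanishes, then $g$ is orthogonal to all monomials of degree $m$, and so $g=0$. The dimensions agree, so $\mathrm J_m:\mathcal V_m\to H_m$ is bijective.

On the $m$-th block, $\mathrm R^*\mathrm R$ is represented by $\mathrm J_m^*\mathrm A_m\mathrm J_m$. This operator is positive definite, which proves injectivity. It is similar to $\mathrm J_m\mathrm J_m^*\mathrm A_m$, so it remains to show that $\mathrm J_m\mathrm J_m^*=\mathrm C_m$.

Take $g(x)=U_m(x\cdot v)$ in (26) and let $s\to1$. This shows that $\mathrm J_m\mathrm J_m^*$ has the kernel
$$\mathrm E[U_m(X\cdot u)U_m(X\cdot v)]=\frac{C_m^\nu(u\cdot v)}{C_m^\nu(1)},\qquad C_m^\nu(1)=\frac{(2\nu)_m}{m!}.$$
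Let $\mathcal Z_l(u\cdot v)/|\mathbb P|$ be the reproducing kernel of $\mathcal Y_l$. Thus $\mathcal Z_l=\frac{l+\alpha}{\alpha}C_l^\alpha$ with $\alpha=d/2-1$, understood as a limit if $d=2$. Gegenbauer's connection formula (Olver et al., 2010, (18.18.16)) reads
$$C_m^\nu=\sum_{0\le j\le m/2}\frac{(\nu)_{m-j}\,(\gamma)_j}{(d/2)_{m-j}\,j!}\,\mathcal Z_{m-2j}.$$
Hence $\mathrm J_m\mathrm J_m^*$ acts on $\mathcal Y_l$ as multiplication by (3). □

For $\gamma=1$, the numbers (3) equal $c_m=|\mathbb P|\,m!/(d)_m\asymp(m+1)^{1-d}$ for all $l$. Then $\mathrm J_m^*\mathrm J_m=c_m\mathrm{Id}$, and the reproducing kernel of $\mathcal V_m$ is
$$(x,y)\mapsto c_m^{-1}\int U_m(x\cdot u)\,U_m(y\cdot u)\,du.\tag{27}$$
This representation is known, see Xu (2007). As an identity between polynomials, it also holds for complex $x$ and $y=\bar x$. Applying it in dimension $n$ and rescaling the ball gives (16).
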